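\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,fullpage,enumerate,framed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\def\E{\mathbb{E}}
\def\B{\mathcal{B}}
\def\U{\mathcal{U}}
\def\Po{\mathrm{Po}}
\def\Bin{\mathrm{Bin}}
\def\eps{\varepsilon}

\begin{document}

\title{A Parallel Version of $(k,d)$-Choice Balls-into-Bins: Tight Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the $(k,d)$-choice process, $n$ balls arrive in groups of $k$. Each group sends $d$ random probes to $n$ bins, keeps $k$ of them, and places one ball at each. The groups are served one after another. We determine what can be achieved when they all act at once and exchange $t\ge1$ rounds of messages with the bins they probe. Let $s=d-k$, and assume $d=O(k)$ and $d\le n^{1/(\ln\ln n)^2}$. Up to a factor $1\pm\eps$ and an additive constant, the optimal maximum load is the solution $\Lambda$ of
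\[
\Lambda\ln\Lambda=\ln\frac ds+\frac{\ln n}{(s\Lambda)^t}.
\]
A maximum load of $L\ge2$ requires more than $\ln\ln n/\ln(sL)-7$ rounds, and $\ln\ln n/\ln(sL)+3$ rounds suffice once $L$ exceeds an explicit threshold. The lower bounds allow unlimited messages, distinct names and shared randomness, and they are matched by the classical collision protocol. For $k=1$ they give the leading constant in the round--load tradeoff of Adler, Chakrabarti, Mitzenmacher and Rasmussen. When a probe may receive several balls, we determine the optimal load up to a constant factor.
\end{abstract}

\section{Introduction}

When $n$ balls are thrown independently and uniformly into $n$ bins, the fullest bin receives $(1+o(1))\ln n/\ln\ln n$ balls with high probability (w.h.p.) \cite{RS}. If the balls arrive one at a time and each takes the emptiest of $d\ge2$ random bins, this drops to $\ln\ln n/\ln d+O(1)$ \cite{ABKU}. Adler et al.~\cite{ACMR} asked how much of the gain survives when all balls act simultaneously and communicate only with their $d$ bins. For constant $d$ and a constant number $r$ of rounds, they proved a lower bound of $\Omega((\ln n/\ln\ln n)^{1/r})$. Berenbrink et al.~\cite{BMS} and Even and Medina \cite{EM} extended this bound, and Stemann \cite{Stemann} matched it up to a constant factor. With constant $d$, a constant load needs $\Omega(\ln\ln n)$ rounds. Lenzen and Wattenhofer \cite{LW} reached load two in $\log^*n+O(1)$ rounds by leaving this model and letting some balls contact many more bins.

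Park \cite{Park} introduced the $(k,d)$-choice process, in which a group of $k$ balls shares $d$ probes and uses the $k$ best. With $s=d-k$ and $d_k=d/s$, the maximum load obtained there is
\begin{equation}\label{eq:park}
\frac{\ln\ln n}{\ln(s+1)}+O(1)\quad\text{if } d_k=O(1),\qquad
\frac{\ln\ln n}{\ln(s+1)}+(1\pm o(1))\frac{\ln d_k}{\ln\ln d_k}\quad\text{if } d_k\to\infty .
\end{equation}
In particular, $2n$ probes give a constant load when $k$ is polylogarithmic. The process is only partly parallel, since its $n/k$ groups take turns. Park points out that sharing information within a group sets it apart from earlier parallel models. This raises two questions. How far can the $n/k$ rounds be reduced? And by how much does sharing probes beat the lower bound of Adler et al.?

In this paper we answer both questions when the total number of probes is $O(n)$ and the groups have size at most $n^{1/(\ln\ln n)^2}$. We find the optimal load for every number of rounds, including its leading constant. We also find the optimal number of rounds, up to an additive constant, for every load above an explicit threshold. For example, $2n$ probes give a constant load in $t$ rounds if and only if $k=\Omega((\ln n)^{1/t})$.

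The protocol that attains these bounds is not new. It is the collision protocol of Dietzfelbinger and Meyer auf der Heide \cite{DM} and Stemann \cite{Stemann}. Its ``$k$ out of $d$'' form was studied for shared memory simulations by MacKenzie et al.~\cite{MPR} and by Meyer auf der Heide et al.~\cite{MSS}. The latter paper gives a round bound of the form $\ln\ln n/\ln(sL)+O(1)$ under a condition on the parameters, and a lower bound for a restricted class of access protocols. For $k=1$ the protocol is parallel peeling, whose number of rounds was determined up to an additive constant by Jiang et al.~\cite{JMT}. Our upper bound analysis follows their branching process approach, keeping track of all the parameters.

Our main contribution is the lower bound, which applies to every protocol. The argument of \cite{ACMR} looks for a neighborhood so symmetric that the balls cannot tell their choices apart. A bin then attracts only a fraction of the balls that probe it, and a constant factor is lost. We instead build a bad neighborhood that depends on the protocol. The method is a form of the round elimination of Brandt et al.~\cite{BFH} for sinkless orientation. We arrange it as a game between the two sides of an edge, an idea due to Marks \cite{Marks} and brought to distributed computing in \cite{BCG}; see also \cite{BKK}. What we add is a choice of probability thresholds under which the bad neighborhood is, to first order in the exponent, as likely as one that defeats the collision protocol. To our knowledge, the resulting sharp bounds are new even for $k=1$ and $d=2$.

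Two conventions should be fixed. First, a round for us is a message from each group to each of its bins, followed by a reply. The final placement is not counted, so $t$ rounds here are $r=t+1$ rounds in the bound quoted above. Second, we follow Park's rule that a bin probed twice by a group may receive at most two of its balls, and so on. Theorem~\ref{thm:3} treats the variant without this rule, which is proposed in the conclusion of \cite{Park}.

The remainder of this section states the results and some applications. Section~\ref{sec:model} defines the model, and Section~\ref{sec:prop} collects properties of the random probes. Sections~\ref{sec:up} and~\ref{sec:lo} prove the upper and lower bounds. The supporting lemmas are proved in Section~\ref{sec:lemmas}, and Section~\ref{sec:con} lists open problems.

\subsection{Main Results}

Let $k$ divide $n$. We study the following class of protocols.
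\begin{framed}
\noindent{\bf A $t$-round $(k,d)$-protocol:}\\
Each of $n/k$ groups draws $d$ probes independently and uniformly from the $n$ bins. In each of $t$ rounds, every group sends a message to each bin it probes, and every bin replies. Each group then keeps $k$ of its probes and places one ball at each.
\end{framed}
\noindent
Messages and local computation are unlimited. Groups and bins have distinct names, may run different programs, and may use private and shared random bits that are independent of the probes. Running Park's process in $t$ waves of simultaneous groups is one such protocol.

Throughout, $C$ is an arbitrary constant, the parameters $k,d,L$ and $t\ge1$ may depend on $n$, and
\begin{equation}\label{eq:range}
1\le k<d\le Ck,\qquad d\le n^{1/(\ln\ln n)^2}.
\end{equation}
The collision protocol with integer threshold $L$ is defined in Section~\ref{sec:def}. It sends at most three constant-size messages per probe over its whole run.

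\begin{theorem}\label{thm:1}
Assume \eqref{eq:range}, and let $\Lambda>1$ be the unique solution of
\begin{equation}\label{eq:Lambda}
\Lambda\ln\Lambda=\ln d_k+\frac{\ln n}{(s\Lambda)^t}.
\end{equation}
For every $\eps\in(0,1/2)$ there is a constant $c=c(\eps,C)$ such that the following hold.
\begin{enumerate}[(i)]
\item Every $t$-round $(k,d)$-protocol has maximum load at least $(1-\eps)\Lambda-c$ w.h.p.
\item The $t$-round collision protocol with threshold $L\ge(1+\eps)\Lambda+c$ has maximum load at most $L$ w.h.p.
\end{enumerate}
\end{theorem}

Solving \eqref{eq:Lambda} in two special cases gives the following.

\begin{corollary}\label{cor:1}
Let $k=1$, fix $d\ge2$ and $t\ge1$, and put $r=t+1$. The optimal maximum load is
\[
(1+o(1))\left(\frac{r\,\ln n}{(d-1)^{r-1}\ln\ln n}\right)^{1/r}.
\]
\end{corollary}

\begin{corollary}\label{cor:2}
Let $d=2k\le n^{1/(\ln\ln n)^2}$. A maximum load of $O(1)$ can be achieved w.h.p.\ in $t$ rounds if and only if $k=\Omega((\ln n)^{1/t})$.
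\end{corollary}

The additive constant in Theorem~\ref{thm:1} hides the behavior at small loads. The next result describes it in terms of the number of rounds.

\begin{theorem}\label{thm:2}
Assume \eqref{eq:range}, and let $L\ge2$ be an integer.
\begin{enumerate}[(i)]
\item If $t\le\frac{\ln\ln n}{\ln(sL)}-7$, then every $t$-round $(k,d)$-protocol has maximum load greater than $L$ w.h.p.
\item If $L\ln\frac{kL}{ed}\ge\ln d_k+2$, then the collision protocol achieves maximum load at most $L$ w.h.p.\ in $\lceil\frac{\ln\ln n}{\ln(sL)}\rceil+2$ rounds.
\item If $k=1$ and $d=2$, then for every $L\ge2$ it does so in $\frac{\ln\ln n}{\ln L}+O(1)$ rounds.
\end{enumerate}
\end{theorem}

These results separate the two terms of \eqref{eq:park}. The term $\ln d_k/\ln\ln d_k$ remains however many rounds are used. The doubly logarithmic term can be moved out of the load and into the number of rounds, and Theorem~\ref{thm:2}(i) gives the price of doing so.

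Call a protocol \emph{unrestricted} if a group may distribute its $k$ balls over its $d$ probes in any way. This freedom removes the term $\ln d_k$ and replaces $s$ by $d$. Up to a constant factor, it gains nothing more.

\begin{theorem}\label{thm:3}
Assume \eqref{eq:range}, and let $\Lambda_*>1$ solve $\Lambda_*\ln\Lambda_*=\ln n/(d\Lambda_*)^t$. Every unrestricted $t$-round protocol has maximum load at least $\Lambda_*/256$ w.h.p., and some such protocol has maximum load $O(\Lambda_*)$ w.h.p. The implied constant depends only on $C$.
\end{theorem}

\subsection{Applications}

Park's motivating applications are cluster scheduling, where a group is a job with $k$ tasks, and storage, where a group is a file with $k$ chunks. Our results describe what happens when all jobs or files arrive together. Two parameter choices from \cite{Park} both use $(1+o(1))n$ probes, but behave very differently in parallel.

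Take $k=\Theta(\ln^2n)$ and $s=\Theta(\ln n)$. For $t=1$, equation \eqref{eq:Lambda} reads $\Lambda\ln\Lambda=\ln\ln n+O(1)$. A single round therefore gives load $(1+o(1))\ln\ln n/\ln\ln\ln n$, which matches the sequential bound \eqref{eq:park}.

Now take $k=\Theta(\ln n)$ and $s=1$, for which the sequential load is $\Theta(\ln\ln n)$. The best load after one round is $(1+o(1))\sqrt{2\ln n/\ln\ln n}$. No protocol reaches load $O(\ln\ln n)$ in $(1-\eps)\ln\ln n/\ln\ln\ln n$ rounds. With $(1+\eps)\ln\ln n/\ln\ln\ln n$ rounds, the collision protocol reaches load $(1+o(1))\ln\ln n/\ln\ln\ln n$, which is below that of the sequential process.

\section{Model, Notations, and Definitions}\label{sec:model}

\subsection{The Model and Notations}

There are $N$ groups, named $1,\dots,N$. Each draws an independent uniform \emph{list} $x\in[n]^d$. A \emph{probe} is a triple $\rho=(g,x,i)$, consisting of a name, a list and an index $i\in[d]$. It \emph{hits} the bin $x(i)$. The \emph{probe graph} is the bipartite multigraph on groups and bins with one edge for each probe drawn.

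In the main theorems $N=n/k$. The proof of Theorem~\ref{thm:3} also needs instances with fewer than $n$ balls, so the intermediate results assume only that
\begin{equation}\label{eq:standing}
1\le k<d\le n^{1/(\ln\ln n)^2},\qquad n/d\le N\le n/k,\qquad dN/n\le C.
\end{equation}
We use the following notation.
\begin{itemize}
\item $s=d-k$, $d_k=d/s$, and $R=sL$, where $L\ge2$ is the target load.
\item $\lambda=dN/n$ is the mean number of probes per bin, and $\theta=kN/n\le1$ is the mean load.
\item $T=\lceil2\ln\ln n\rceil$, $\Delta=\lceil\ln^2n\rceil$, and $M=(d\Delta)^{T+2}$. By \eqref{eq:standing}, $M=n^{o(1)}$ and $N=n^{1-o(1)}$.
\item $\Po(z)$ and $\Bin(m,p)$ are Poisson and binomial variables, and $z^+=\max(z,0)$.
\end{itemize}
``W.h.p.'' means with probability $1-o(1)$. Every $o(1)$ depends only on $n$ and on the constants $C$ and $\eps$, and in particular not on the protocol.

\subsection{Definitions}\label{sec:def}

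\begin{definition}[Collision protocol with threshold $L$]
All groups start active. A probe is \emph{pending} while its group is active. In each round, every bin with at most $L$ pending probes accepts all of them. Every active group with at least $k$ accepted probes then keeps $k$ of these and becomes inactive. After the last round, each group that is still active keeps any $k$ of its probes.
\end{definition}

Each probe carries one request, at most one acceptance, and one final message that either delivers a ball or withdraws the request.

We describe neighborhoods by rooted trees. A \emph{bin node} has a label $b\in[n]$, and its children are an unordered collection of probes hitting $b$. A probe $(g,x,i)$ has $d-1$ children, which are bin nodes labeled $x(l)$ for $l\ne i$. A \emph{generation} is one layer of probes together with their children, and a tree with no generations is a single bin node. In a tree with $j$ generations, the bin nodes above generation $j$ are \emph{interior}. A tree is \emph{clean} if no name and no bin label occurs twice. It is \emph{small} if it has at most $M$ nodes.

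\begin{definition}[Unfolding]
$\U^j(b)$ is the tree with $j$ generations read off from the probe graph as follows. The root has label $b$, and its children are all the probes that hit $b$. The children of any other interior bin node are all the probes that hit its bin, except the edge along which the node was reached.
\end{definition}

\begin{definition}[Poisson tree]
To \emph{grow} a tree is to add one generation. Independently, each bin node of the last generation receives $\Po(\lambda)$ children, drawn independently and uniformly from the $Ndn^{d-1}$ possible probes that hit its label. Equivalently, each of these probes occurs $\Po(n^{-d})$ times, independently. $\B^j(b)$ is the result of growing a single node labeled $b$ for $j$ generations.
\end{definition}

\begin{definition}[Views and rules]
A \emph{view} is a tuple $(g,x;B_1,\dots,B_d)$, where $B_l$ is a tree with $t$ generations and root $x(l)$. The view of a group $g$ with list $x$ takes $B_l$ to be $\U^t(x(l))$ with the root's child $(g,x,l)$ and its descendants removed. A \emph{rule} assigns to each view a set of $k$ indices in $[d]$.
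\end{definition}

Fix all the random bits of a $t$-round protocol. Information travels two edges per round, so the decision of a group depends only on the names and lists of the groups within distance $2t$. These are recorded in its view. The protocol thus defines a rule, which we extend arbitrarily to views that never occur.

Consider a tree with $t+1$ generations and a child $\rho=(g,x,i)$ of its root. Let $B_\rho^j$ be the first $j$ generations of the tree, with $\rho$ and its descendants removed. Let $G_\rho^j$ be the tuple of the $d-1$ trees below $\rho$, each cut to $j$ generations. Then $(\rho;B_\rho^t,G_\rho^t)$ specifies a view and an index $i$. The \emph{root load} of the tree is the number of children $\rho$ for which the rule keeps that index. The load of bin $b$ under the protocol equals the root load of $\U^{t+1}(b)$.

\section{Key Properties of the Probe Graph}\label{sec:prop}

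The three lemmas below let us pass between the probe graph and the Poisson tree. They use standard arguments and are proved in Section~\ref{sec:lemmas}.

\begin{lemma}\label{lem:local}
\begin{enumerate}[(i)]
\item With probability $1-n^{-\omega(1)}$, no bin is hit by more than $\Delta$ probes. In that case every $\U^{T+1}(b)$ is small.
\item Let $H_b$ be the subgraph formed by the probes of the groups within distance $2T+1$ of bin $b$. W.h.p., every $H_b$ contains at most one cycle, where a double edge counts as a cycle.
\item For $j\le T+1$, the tree $\B^j(b)$ is clean and small with probability $1-n^{-1+o(1)}$.
\end{enumerate}
\end{lemma}

Write $\tau\sqsubseteq\tau'$ if $\tau$ is obtained from $\tau'$ by deleting some children of the root together with their descendants.

\begin{lemma}\label{lem:transfer}
Let $1\le j\le T+1$, and let $\tau$ be a clean small tree with $j$ generations and root $b$. Uniformly in $\tau$,
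\begin{align*}
\Pr(\U^j(b)=\tau)&=(1+o(1))\Pr(\B^j(b)=\tau),\\
\Pr(\tau\sqsubseteq\U^j(b))&=(1+o(1))\,e^{\lambda}\Pr(\B^j(b)=\tau).
\end{align*}
\end{lemma}

\begin{lemma}\label{lem:var}
Let $1\le j\le T+1$, and let $Z$ be the number of bins $b$ for which $\U^j(b)$ lies in a given set of trees. Then $\mathrm{Var}\,Z\le n^{o(1)}\,\E Z+o(1)$.
\end{lemma}

\section{Upper Bound Analysis}\label{sec:up}

\subsection{Failure Probability of the Collision Protocol}

Every probe in a tree is \emph{$0$-alive}. A probe is \emph{$j$-alive} if at least $s$ of its $d-1$ children each have at least $L$ children that are $(j-1)$-alive. In the Poisson tree, the probability $Q_j$ that a given probe is $j$-alive satisfies
\[
Q_0=1,\qquad P_j=\Pr\big(\Po(\lambda Q_{j-1})\ge L\big),\qquad Q_j=\Pr\big(\Bin(d-1,P_j)\ge s\big).
\]
We have $P_j\le(e\lambda Q_{j-1}/L)^L$ and $Q_j\le\binom{d-1}{s}P_j^s\le(ed_kP_j)^s$. Hence
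\begin{equation}\label{eq:Q}
Q_j\le e^{-sy}\,Q_{j-1}^{R},\qquad\text{where}\quad y=L\ln\frac{L}{e\lambda}-\ln d_k-1 .
\end{equation}

\begin{theorem}\label{thm:up}
Assume \eqref{eq:standing}, and let $L\ge2$ and $1\le t\le T$. If the collision protocol runs for at least $t$ rounds, its maximum load exceeds $L$ with probability at most $2e^Cn\,Q_t^{L-1}+o(1)$.
\end{theorem}

\begin{proof}
Suppose a bin accepts in some round, and consider the first such round. No ball has been placed in the bin before then, and it has at most $L$ pending probes, so its final load is at most $L$. A bin that never accepts receives balls only from probes that are pending at the end. So a bin $b$ with final load above $L$ has at least $L+1$ pending probes after round $t$.

A probe that is pending after round $j$ is $j$-alive wherever it appears in an unfolding with at least $j$ generations below it. Indeed, its group has at least $s+1$ unaccepted probes, so at least $s$ besides this one. Each of them hits a bin that had at least $L$ further probes pending after round $j-1$. The claim follows by induction. Thus the root of $\U^{t+1}(b)$ has at least $L+1$ children that are $t$-alive.

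Assume the events of Lemma~\ref{lem:local}(i) and (ii). Since $H_b$ has at most one cycle, all but at most two of the edges at $b$ lead into components of $H_b-b$ that are trees and are joined to $b$ by that edge alone. Choose $L-1$ such edges that are $t$-alive. They give a clean small tree $\tau\sqsubseteq\U^{t+1}(b)$ whose root has exactly $L-1$ children, all $t$-alive.

In $\B^{t+1}(b)$, the root has exactly $L-1$ children, all $t$-alive, with probability $e^{-\lambda}(\lambda Q_t)^{L-1}/(L-1)!$. By Lemma~\ref{lem:transfer}, the expected number of trees $\tau$ as above is therefore at most
\[
(1+o(1))\frac{(\lambda Q_t)^{L-1}}{(L-1)!}\le2e^CQ_t^{L-1}.
\]
Summing over $b$ completes the proof.
\end{proof}

\begin{corollary}\label{cor:up}
Assume \eqref{eq:standing}, and fix $\eps\in(0,1]$. If $y\ge1$ and $(1-1/L)\,y\,R^t\ge(1+\eps)\ln n$, then the $t$-round collision protocol has maximum load at most $L$ w.h.p.
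\end{corollary}

\begin{proof}
For large $n$ we have $R^T/2\ge2^T/2\ge2\ln n$, so the hypothesis also holds with $t'=\min(t,T)$ in place of $t$. By \eqref{eq:Q}, $Q_{t'}\le\exp(-syR^{t'-1})$. Hence
\[
Q_{t'}^{L-1}\le\exp\big(-(1-1/L)yR^{t'}\big)\le n^{-1-\eps},
\]
and Theorem~\ref{thm:up} applies.
\end{proof}

\subsection{Upper Bounds in Theorems \ref{thm:1}--\ref{thm:3}}

\begin{proof}[Proof of Theorem~\ref{thm:1}(ii)]
Choose $c\ge2$ so that every $L\ge c$ satisfies
\[
L\ln\frac{L}{eC}-2\ge\frac{L\ln L}{1+\eps}\qquad\text{and}\qquad(1-1/L)(1+\eps)\ge1+\eps/2.
\]
If $L\ge(1+\eps)\Lambda+c$, then $y\ge1+\Lambda\ln\Lambda-\ln d_k=1+\ln n/(s\Lambda)^t$. Also $R^t\ge(1+\eps)(s\Lambda)^t$. So $(1-1/L)yR^t\ge(1+\eps/2)\ln n$, and Corollary~\ref{cor:up} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}(ii) and (iii)]
The hypothesis of (ii) says that $y\ge1$. For the stated number of rounds, $R^t\ge4\ln n$, so Corollary~\ref{cor:up} applies.

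In (iii), the case $L\ge8$ follows from (ii). Fix $2\le L\le7$. Here $Q_j=\Pr(\Po(2Q_{j-1})\ge L)$. The function $z\mapsto\Pr(\Po(2z)\ge L)$ is continuous, and it is strictly below $z$ for $z>0$ by Markov's inequality. Hence $Q_j\to0$.

Put $K=\max(1,e^{-sy})$. Since $R\ge2$, \eqref{eq:Q} gives $KQ_j\le(KQ_{j-1})^R$. Choose a constant $j_0$ with $KQ_{j_0}\le1/e$. Then $Q_j\le\exp(-R^{j-j_0})$ for $j\ge j_0$. For $t=j_0+\lceil\ln\ln n/\ln R\rceil+1$ we get $Q_t\le n^{-2}$, and $t\le T$ for large $n$. Now apply Theorem~\ref{thm:up}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:3}]
Let $\kappa=\lceil k/2\rceil$. Run the collision protocol with the same $N=n/k$ groups and with $\kappa$ in place of $k$. Then spread the $k$ balls of each group over its $\kappa$ kept probes, at most two per probe. For this run $s=d-\kappa\ge d/2$ and $d_\kappa\le2$.

Take $L=\lceil c\Lambda_*\rceil$, with $c\ge2$ large in terms of $C$. Then
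\[
y\ge\tfrac12L\ln L\ge\max(1,4\Lambda_*\ln\Lambda_*)\qquad\text{and}\qquad R^t\ge(d\Lambda_*)^t.
\]
So $(1-1/L)yR^t\ge2\ln n$. By Corollary~\ref{cor:up}, the maximum load is at most $2L$ w.h.p.
\end{proof}

\section{Lower Bound on the Maximum Load}\label{sec:lo}

For $L\ge2$, define
\begin{equation}\label{eq:Phi}
a=(L+1)\ln\frac{4(L+1)}{\theta},\qquad
\Phi=a+1+\frac{L+1}{L-1}\,R^t\Big((a-\ln d_k)^++12\Big).
\end{equation}
We show that under any rule, many bins are overloaded with probability about $e^{-\Phi}$ or more. For large $L$ and $\theta=1$, the main term of $\Phi$ is $R^t(L\ln L-\ln d_k)$, the same as in Corollary~\ref{cor:up}.

\subsection{Lower Bound in the Poisson Tree}

\begin{theorem}\label{thm:tree}
Assume \eqref{eq:standing}, and let $L\ge2$ and $t\ge1$. For every rule there are at least $n/(4d)$ labels $b$ such that the root load of $\B^{t+1}(b)$ exceeds $L$ with probability at least $e^{-\Phi}$.
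\end{theorem}

\begin{proof}
Set
\[
p_1=e^{-a},\qquad w_1=\max\Big\{1,\Big\lfloor\min\Big(\frac{d}{2s+2},\frac1{p_1}\Big)\Big\rfloor\Big\},\qquad w_j=1\quad(j\ge2),
\]
and define recursively
\[
q_j=(w_jp_j/8)^s,\qquad p_{j+1}=(q_j/4)^L .
\]
Note that $w_jp_j\le1$ for all $j$.

A \emph{position} is a triple $(\rho;B,G)$. Here $\rho=(g,x,i)$ is a probe, $B$ is a tree with root $x(i)$, and $G$ is a tuple of $d-1$ trees with roots $x(l)$, $l\ne i$. Superscripts give the number of generations. We grow $B$ and $G$ alternately, starting with $B$, and call a position \emph{forced} or \emph{free} by backward induction.
\begin{enumerate}[(F1)]
\item $(\rho;B^t,G^t)$ is forced if the rule keeps the index $i$ on this view.
\item For $1\le j\le t$, $(\rho;B^j,G^{j-1})$ is forced if growing $G^{j-1}$ gives a forced position with probability at least $q_j$.
\item For $1\le j\le t$, $(\rho;B^{j-1},G^{j-1})$ is forced if growing $B^{j-1}$ gives a free position with probability less than $p_j$.
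\end{enumerate}
All other positions are free. The position $(\rho;B^0,G^0)$ is determined by $\rho$, and we call $\rho$ forced or free accordingly. Informally, a forced probe is one that events on the group's side can push into its bin, almost regardless of what happens on the bin's side.

To \emph{thin} an event of probability $p'\ge p$ to probability $p$ means to intersect it with an independent coin toss of bias $p/p'$.

\medskip\noindent
{\bf Part A:} \emph{For every name $g$ and list $x$, at least $k/2$ of the probes $(g,x,i)$ are forced.}

Let $B_1,\dots,B_d$ be trees with roots $x(1),\dots,x(d)$ and with equally many generations. Call an index $i$ free if the position $((g,x,i);B_i,(B_l)_{l\ne i})$ is free. We claim the following for $1\le j\le t$:
\begin{quote}
If the trees have $j-1$ generations and at least $(s+1)w_j$ indices are free, then they can be extended to $j$ generations so that at least $s+1$ indices are free.
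\end{quote}
Choose $s+1$ disjoint blocks of $w_j$ free indices, and grow all $d$ trees independently. For a chosen index $i$, consider the position in which $B_i$ has been grown and the other trees have not. By (F3), it is free with probability at least $p_j$. Thin this event to probability $p_j$, and \emph{mark} $i$ if the thinned event occurs.

The mark of $i$ depends only on the growth of $B_i$ and on its own coin, so the marks are independent. Every block therefore contains a mark with probability
\[
\big(1-(1-p_j)^{w_j}\big)^{s+1}\ge(w_jp_j/2)^{s+1}.
\]
Condition on the growth of $B_i$ and on $i$ being marked. By (F2), the growth of the other trees makes the position of $i$ forced with probability less than $q_j$. So the probability that some marked index ends up forced is strictly less than
\[
(s+1)w_jp_jq_j=(s+1)8^{-s}(w_jp_j)^{s+1}\le(w_jp_j/2)^{s+1},
\]
where we used $2(s+1)\le4^s$. With positive probability, then, every block contains a mark and every marked index ends up free. This proves the claim.

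Suppose that $(s+1)w_1$ of the probes $(g,x,i)$ were free. Applying the claim for $j=1,\dots,t$ gives a view in which $s+1$ indices are free. By (F1) the rule discards all of them, which is impossible because it discards only $s$.

So at least $d-(s+1)w_1+1$ probes are forced. This number equals $k$ if $w_1=1$, and it exceeds $d/2$ otherwise.

\medskip\noindent
{\bf Part B:} \emph{The first generation.}

Let $\mu_b$ be $n^{-d}$ times the number of forced probes that hit $b$. The root of $\B^{t+1}(b)$ has $\Po(\mu_b)$ forced children. By Part A, $\sum_b\mu_b\ge Nk/2=\theta n/2$. Since $\mu_b\le\lambda$, at least $\theta n/(4\lambda)\ge n/(4d)$ labels satisfy $\mu_b\ge\theta/4$. Fix such a label $b$.

Mark each forced child of the root independently with probability $\theta/(4\mu_b)$. The number of marked children is $\Po(\theta/4)$. It equals $L+1$ with probability
\[
e^{-\theta/4}\frac{(\theta/4)^{L+1}}{(L+1)!}\ge\Big(\frac{\theta}{4(L+1)}\Big)^{L+1}=p_1 .
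\]

Recall that $\E[Xh(X-1)]=z\,\E[h(X)]$ for $X\sim\Po(z)$. Apply this to the multiplicity of each marked probe. It shows that the expected number of marked children $\rho$ with $(\rho;B^1_\rho,G^0_\rho)$ free is
\[
\frac{\theta}{4\mu_b}\sum_{\rho\text{ forced, hitting }b}n^{-d}\,\Pr\big((\rho;\B^1(b),G_\rho^0)\text{ is free}\big).
\]
By (F3), this is less than $\theta p_1/4\le p_1/4$. Hence, with probability at least $p_1/2$, the root has $L+1$ children $\rho$ for which $(\rho;B_\rho^1,G_\rho^0)$ is forced. On this event, fix such a set $S$ of children as a function of the first generation.

\medskip\noindent
{\bf Part C:} \emph{The later generations.}

For $1\le j\le t$, let $\mathcal F_j$ be the event that $S$ exists and $(\rho;B_\rho^j,G_\rho^{j-1})$ is forced for all $\rho\in S$. This event depends only on the first $j$ generations, and $\Pr(\mathcal F_1)\ge p_1/2$. Condition on an outcome of those generations in $\mathcal F_j$, and grow generation $j+1$.

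For $\rho\in S$, (F2) says that $(\rho;B_\rho^j,G_\rho^j)$ is forced with probability at least $q_j$. Thin this event to probability $q_j$, and mark $\rho$ if the thinned event occurs. The mark depends only on the growth below $\rho$ and on its own coin. So all $L+1$ members of $S$ are marked with probability $q_j^{L+1}$.

If $j=t$ and all members of $S$ are marked, then by (F1) the root load is at least $L+1$.

If $j<t$, condition further on the growth below one $\rho\in S$ and on $\rho$ being marked. The rest of generation $j+1$ is an independent growth of $B_\rho^j$. By (F3), the position $(\rho;B_\rho^{j+1},G_\rho^j)$ is free with probability less than $p_{j+1}$. Therefore
\[
\Pr(\mathcal F_{j+1}\mid\mathcal F_j)\ge q_j^{L+1}-(L+1)q_jp_{j+1}=q_j^{L+1}\Big(1-\frac{L+1}{4^L}\Big)\ge\frac{q_j^{L+1}}2 .
\]
Altogether, the root load exceeds $L$ with probability at least
\begin{equation}\label{eq:product}
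\frac{p_1}2\prod_{j=1}^t\frac{q_j^{L+1}}2 .
\end{equation}

\medskip\noindent
{\bf Part D:} \emph{The product \eqref{eq:product} is at least $e^{-\Phi}$.}

Put $z_j=-\ln q_j$ and $A=(a-\ln d_k)^++12$. Since $w_1\ge\frac12\min(d_k/4,1/p_1)$, we have
\[
-\ln(w_1p_1)\le(a-\ln d_k)^++\ln8 .
\]
Hence $z_1+7\le sA$. Next,
\[
z_{j+1}=s\big(\ln8+L(z_j+\ln4)\big)\le R(z_j+3.5).
\]
As $R\ge2$, this gives $z_{j+1}+7\le R(z_j+7)$, and so $z_j+7\le sAR^{j-1}$. The negative logarithm of \eqref{eq:product} is thus at most
\[
a+1+(L+1)\sum_{j=1}^t(z_j+7)\le a+1+\frac{(L+1)s}{sL-1}\,AR^t\le\Phi. \qedhere
\]
\end{proof}

\subsection{Lower Bound in the Probe Graph}

\begin{theorem}\label{thm:lo}
Assume \eqref{eq:standing}, and fix $\eps>0$. If $L\ge2$ and $\Phi\le(1-\eps)\ln n$, then every $t$-round protocol has maximum load greater than $L$ w.h.p.
\end{theorem}

\begin{proof}
Since $\Phi\ge2^t$, we have $t\le T$. Fix the random bits of the protocol, and let $Z$ be the number of bins with load above $L$. By Theorem~\ref{thm:tree}, Lemma~\ref{lem:local}(iii) and Lemma~\ref{lem:transfer},
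\[
\E Z\ge(1-o(1))\frac{n}{4d}\big(n^{-1+\eps}-n^{-1+o(1)}\big)\ge n^{\eps/2}.
\]
Lemma~\ref{lem:var} and Chebyshev's inequality give $\Pr(Z=0)=o(1)$. The bound is uniform over rules, so we may average over the random bits.
\end{proof}

When the first term of \eqref{eq:Lambda} dominates, we use a counting bound that holds for any number of rounds.

\begin{lemma}\label{lem:count}
Assume \eqref{eq:range} and $N=n/k$. If $d_k\ge6C(L+1)^{L+1}$, then w.h.p.\ every way of keeping $k$ probes from each group has maximum load greater than $L$.
\end{lemma}

\subsection{Lower Bounds in Theorems \ref{thm:1}--\ref{thm:3}}

\begin{proof}[Proof of Theorem~\ref{thm:1}(i)]
The claim is trivial for $\Lambda\le c$, so we may assume that $\Lambda$ is large in terms of $\eps$ and $C$. Let $L=\lfloor(1-\eps)\Lambda\rfloor$ and $u=\ln n/(s\Lambda)^t$. Here $\theta=1$, so
\[
a\le(1-\eps/2)\Lambda\ln\Lambda=(1-\eps/2)(\ln d_k+u).
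\]

Suppose first that $u\le(\eps/4)\Lambda\ln\Lambda$. Then $\ln d_k\ge(1-\eps/4)\Lambda\ln\Lambda\ge a+\ln(6C)$, and Lemma~\ref{lem:count} applies.

Suppose instead that $u>(\eps/4)\Lambda\ln\Lambda$. Then $u$ is large, and
\[
(a-\ln d_k)^++12\le(1-\eps/2)u+12\le(1-\eps/4)u .
\]
Also $R^tu\le\ln n$, and $a+1\le\Lambda\ln\Lambda<4u/\eps\le4\ln n/(\eps\Lambda)$. Therefore
\[
\Phi\le\Big(\frac4{\eps\Lambda}+\frac{L+1}{L-1}\Big(1-\frac\eps4\Big)\Big)\ln n\le\Big(1-\frac\eps8\Big)\ln n,
\]
and Theorem~\ref{thm:lo} applies.

In both cases the maximum load is w.h.p.\ at least $L+1>(1-\eps)\Lambda$.
\end{proof}

For the last two proofs we use the cruder bound
\begin{equation}\label{eq:crude}
\Phi\le4R^t(a+12),
\end{equation}
which follows from \eqref{eq:Phi} because $(L+1)/(L-1)\le3$.

\begin{proof}[Proof of Theorem~\ref{thm:2}(i)]
For $\theta=1$ and $L\ge2$ we have $a+12\le5L^2\le5R^2$. If $t\le\ln\ln n/\ln R-7$, then \eqref{eq:crude} gives
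\[
\Phi\le20R^{t+2}\le20R^{-5}\ln n\le\tfrac58\ln n .
\]
Now apply Theorem~\ref{thm:lo}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:3}]
If $\Lambda_*<256$ there is nothing to prove. Otherwise let $L=\lfloor\Lambda_*/128\rfloor\ge2$ and $\kappa=\lceil k/L\rceil$.

From an unrestricted protocol we build a protocol in which each of the same $N=n/k$ groups keeps $\kappa$ probes. A group that used at least $\kappa$ probes keeps $\kappa$ of those. Any other group keeps arbitrary probes. Such a group used fewer than $k/L$ probes, so it already put more than $L$ balls in one bin. Thus, whenever the new protocol has maximum load above $L$, so does the original one.

The new protocol satisfies \eqref{eq:standing} with $\kappa$ in place of $k$, and it has $\theta=\kappa/k\ge1/L$. Hence
\[
a+12\le(L+1)\ln\big(4L(L+1)\big)+12\le16L\ln L .
\]
By \eqref{eq:crude}, $\Phi\le64(dL)^tL\ln L\le\frac12\ln n$. Theorem~\ref{thm:lo} now gives a maximum load of at least $L+1>\Lambda_*/128$ w.h.p.
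\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:1} and~\ref{cor:2}]
In Corollary~\ref{cor:1}, $d_k$ is constant and $\Lambda\to\infty$. So \eqref{eq:Lambda} gives $(d-1)^t\Lambda^{r}\ln\Lambda\sim\ln n$. Then $\ln\Lambda\sim(\ln\ln n)/r$, and the formula follows.

In Corollary~\ref{cor:2}, equation \eqref{eq:Lambda} reads $\Lambda\ln\Lambda=\ln2+\ln n/(k\Lambda)^t$. If $(\ln n)^{1/t}\le Kk$ for a constant $K$, then either $\Lambda\le K$ or $\Lambda\ln\Lambda\le\ln2+1$. Conversely, if $\Lambda\le K$ with $K\ge e$, then $\ln n\le(kK)^tK\ln K$, so $(\ln n)^{1/t}\le kK^2\ln K$.
\end{proof}

\section{Proof of Lemmas}\label{sec:lemmas}

\subsection{Proof of Lemma~\ref{lem:local}}

(i) A bin is hit by $\Bin(dN,1/n)$ probes. This exceeds $\Delta$ with probability at most $\lambda^\Delta/\Delta!=n^{-\omega(1)}$. If no bin node has more than $\Delta$ children, then generation $j$ has at most $(d\Delta)^j$ nodes. So $T+1$ generations have at most $M$ nodes, including the root.

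(ii) Suppose $H_b$ has two cycles. Take a breadth-first spanning tree from $b$, two edges outside it, and the tree paths from their endpoints to $b$. These form a subgraph with some number $v\le8T+9$ of vertices and with $v+1$ edges.

There are at most $(2n)^v$ ways to choose the types and names of the vertices. There are at most $(v^2d)^{v+1}$ ways to choose the edges together with their indices. Each choice is present with probability at most $n^{-v-1}$. By \eqref{eq:standing}, the sum over $v\le8T+9$ is $n^{-1+o(1)}$.

(iii) Grow the tree in breadth-first order. If it is not small, then one of the first $M$ bin nodes has more than $\Delta$ children. This has probability at most $M\lambda^\Delta/\Delta!=n^{-\omega(1)}$. Given the shape of the tree, the names are independent and uniform in $[N]$, and the labels other than the root's are independent and uniform in $[n]$. A small tree therefore has a repetition with probability at most $M^2/N=n^{-1+o(1)}$. \qed

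\subsection{Proof of Lemma~\ref{lem:transfer}}

Let $\tau$ have $v$ probes and $h$ interior bin nodes. Since $\tau$ is clean,
\[
\Pr(\B^j(b)=\tau)=n^{-dv}e^{-\lambda h}.
\]
The event $\U^j(b)=\tau$ holds exactly when the $v$ named groups draw the lists shown in $\tau$ and no other group hits an interior bin. Its probability is
\[
n^{-dv}(1-h/n)^{d(N-v)}=n^{-dv}\exp\Big(-\lambda h+O\Big(\frac{dvh+\lambda h^2}{n}\Big)\Big).
\]
The error term is $o(1)$ because $v,h\le M$. For the event $\tau\sqsubseteq\U^j(b)$, the other groups are allowed to hit the root, so the same computation applies with $h-1$ in place of $h$. \qed

\subsection{Proof of Lemma~\ref{lem:var}}

Let $Z_g$ be the value of $Z$ after the list of group $g$ is redrawn independently. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} states that
\[
\mathrm{Var}\,Z\le\sum_g\E\big[((Z-Z_g)^+)^2\big].
\]
Original lists for which some bin is hit by more than $\Delta$ probes contribute at most $n^3\cdot n^{-\omega(1)}=o(1)$. Fix original lists for which this does not happen.

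Let $I(b)$ be the set of bins within distance $2(j-1)$ of $b$. These are the labels of the interior nodes of $\U^j(b)$. We have $|I(b)|\le M$, and at most $M$ groups hit $I(b)$. By the symmetry of distance, each bin lies in at most $M$ of the sets $I(b)$. Redrawing the list of $g$ changes $\U^j(b)$ only if the old or the new list meets $I(b)$.

Let $Y_g$ be the number of bins $b$ counted by $Z$ for which the old or the new list of $g$ meets $I(b)$. Then $(Z-Z_g)^+\le Y_g\le2dM$. Averaging over the new lists,
\[
\E\sum_gY_g\le Z\Big(M+N\frac{dM}{n}\Big)=(1+\lambda)MZ .
\]
Hence $\mathrm{Var}\,Z\le2d(1+\lambda)M^2\,\E Z+o(1)$. \qed

\subsection{Proof of Lemma~\ref{lem:count}}

Let $Z$ be the number of bins hit by more than $L$ probes. Since $dN\ge n$,
\[
\E Z\ge n\Pr\big(\Bin(n,1/n)=L+1\big)\ge\frac{n}{e(L+1)^{L+1}}\ge\frac{6\lambda n}{e\,d_k}>2sN .
\]
As $sN\ge n^{1-o(1)}$, Lemma~\ref{lem:var} with $j=1$ gives $Z>sN$ w.h.p. Only $sN$ probes are discarded in total. So one of these bins keeps all of its probes, and its load exceeds $L$. \qed

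\section{Conclusion and Future Work}\label{sec:con}

In the range \eqref{eq:range}, we have determined how far $(k,d)$-choice can be parallelized when communication is confined to the probes. The collision protocol attains the optimal load to first order whenever that load grows. Above an explicit threshold on the load, it is also within ten rounds of the fastest protocol. Names, shared randomness and long messages improve neither bound.

Several questions remain. Our round bound is not matched for loads at which an allocation exists but the collision protocol stalls, and it would be interesting to know whether $\ln\ln n/\ln(sL)+O(1)$ rounds suffice there too. We have not treated $d/k\to\infty$, very large groups, or more balls than bins. Finally, Theorem~\ref{thm:3} leaves open the leading constant for unrestricted protocols.

\begin{thebibliography}{99}

\bibitem{ACMR} M.~Adler, S.~Chakrabarti, M.~Mitzenmacher, and L.~Rasmussen. Parallel randomized load balancing. \emph{Random Structures \& Algorithms}, 13(2):159--188, 1998.

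\bibitem{ABKU} Y.~Azar, A.~Z. Broder, A.~R. Karlin, and E.~Upfal. Balanced allocations. \emph{SIAM Journal on Computing}, 29(1):180--200, 1999.

\bibitem{BKK} A.~Balliu et al. Sinkless orientation made simple. In \emph{SOSA}, 2023. arXiv:2108.02655.

\bibitem{BMS} P.~Berenbrink, F.~Meyer auf der Heide, and K.~Schr\"oder. Allocating weighted jobs in parallel. \emph{Theory of Computing Systems}, 32, 1999.

\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{BCG} S.~Brandt, Y.-J. Chang, J.~Greb\'ik, C.~Grunau, V.~Rozho\v{n}, and Z.~Vidny\'anszky. Local problems on trees from the perspectives of distributed algorithms, finitary factors, and descriptive combinatorics. In \emph{ITCS}, 2022.

\bibitem{BFH} S.~Brandt, O.~Fischer, J.~Hirvonen, B.~Keller, T.~Lempi\"ainen, J.~Rybicki, J.~Suomela, and J.~Uitto. A lower bound for the distributed Lov\'asz local lemma. In \emph{STOC}, 2016. arXiv:1511.00900.

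\bibitem{DM} M.~Dietzfelbinger and F.~Meyer auf der Heide. Simple, efficient shared memory simulations. In \emph{SPAA}, 1993.

\bibitem{EM} G.~Even and M.~Medina. Parallel randomized load balancing: A lower bound for a more general model. In \emph{SOFSEM}, 2010.

\bibitem{JMT} J.~Jiang, M.~Mitzenmacher, and J.~Thaler. Parallel peeling algorithms. In \emph{SPAA}, 2014. arXiv:1302.7014.

\bibitem{LW} C.~Lenzen and R.~Wattenhofer. Tight bounds for parallel randomized load balancing. \emph{Distributed Computing}, 29(2):127--142, 2016.

\bibitem{MPR} P.~D. MacKenzie, C.~G. Plaxton, and R.~Rajaraman. On contention resolution protocols and associated probabilistic phenomena. \emph{Journal of the ACM}, 45(2), 1998.

\bibitem{Marks} A.~S. Marks. A determinacy approach to Borel combinatorics. \emph{Journal of the American Mathematical Society}, 29, 2016.

\bibitem{MSS} F.~Meyer auf der Heide, C.~Scheideler, and V.~Stemann. Exploiting storage redundancy to speed up randomized shared memory simulations. \emph{Theoretical Computer Science}, 162(2), 1996.

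\bibitem{Park} G.~Park. A generalization of multiple choice balls-into-bins: Tight bounds. arXiv:1201.3310.

\bibitem{RS} M.~Raab and A.~Steger. ``Balls into bins'': A simple and tight analysis. In \emph{RANDOM}, 1998.

\bibitem{Stemann} V.~Stemann. Parallel balanced allocations. In \emph{SPAA}, pages 261--269, 1996.

\end{thebibliography}

\end{document}
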